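# On the Necessity of Reflective Oracles for the Grain of Truth Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent learns to predict an opponent to whose strategy it gives positive prior weight. If the opponent is a Bayesian too, one needs a class of strategies that contains the Bayes-optimal strategies for priors over that same class. Finding such classes is the grain of truth problem. The known general solutions are built from reflective oracles, and it has been open what other solutions exist. We answer this for all classes closed under subroutine calls: such a class is a solution if and only if it consists of the strategies computable with some reflective oracle. No computability assumption is made on the priors. The result is robust. In every repeated game in which the learner has no weakly dominant action, and for every discount factor, approximate prediction and approximate optimization already force the class to be reflective up to noise. The same condition characterizes the closed classes that contain their own universal predictor. Finally, there is no minimal solution, and the Turing oracles that compute a solution are exactly those of PA degree.

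**Keywords.** Multi-agent learning; grain of truth; Bayes mixtures; universal prediction; reflective oracles; repeated games; computability.

## 1 Introduction

Guarantees for Bayesian learning usually assume that the truth lies in the learner's hypothesis class. For a single learner this assumption can be weakened by enlarging the class. With several learners, a larger class makes each of them more complicated, so the others need a larger class again.

Kalai and Lehrer [KL93] showed that Bayesian players of a repeated game approach equilibrium play if every prior has a *grain of truth*, i.e. gives positive weight to the strategies that the others actually use. The *grain of truth problem* asks for a large class of strategies that contains the Bayes-optimal strategies for priors over itself [Hut09, LTF16]. Several impossibility theorems show that such classes are hard to find [Nac97, FY01, Nac05].

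The difficulty is already present in sequence prediction. No computable measure dominates all computable measures, since one can compute a sequence that contradicts its forecasts. The argument survives the addition of a halting oracle [ZL70, Hut06], or of any other Turing oracle.

Fallenstein, Taylor and Christiano [FTC15] found a way around it. Their *reflective oracles* answer questions about machines that call the same oracle, and avoid paradox by sometimes answering at random. The strategies computable with such an oracle solve the grain of truth problem [LTF16, WHLT25]. They have since been used for model-free agents [KimL26] and for the prediction of selected bits [Kus26].

These results show that reflective oracles suffice. They leave open which other solutions exist, and whether the reflective ones are canonical among them (cf. [WHLT25]). Kosoy and Pathak [KP26] still regard the search for a general and natural class as open.

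A classification needs some closure condition, since otherwise a single Nash equilibrium already solves the problem for its game. We require that a program which uses members of the class as subroutines is again a member. The computable strategies satisfy this, as do their relativizations and the reflective classes.

Our main result is that *every closed solution is the class of a reflective oracle*. The oracle can be extracted from the behavior of a Bayes-optimal player in one fixed $3\times4$ game.

Our second result shows that neither exact optimality nor the particular game is responsible. Take any finite game in which the learner has no weakly dominant action. Suppose a closed class contains a strategy that is asymptotically optimal for a belief that learns to predict the class. Then the class lies between that of a reflective oracle and that of a noisy copy of the same oracle. The converse also holds, and these are exactly the closed classes that contain their own universal measure.

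**Contents.** Section 2 defines closed classes and reflective oracles, and Section 3 defines the learning problem. Section 4 states the classification and compares it with earlier work. Section 5 introduces arbiters, the main tool, and Section 6 proves the classification. Section 7 determines how incomputable a solution has to be. Section 8 concludes.

**Notation.** Finite objects are identified with natural numbers by computable bijections. We write $|x|$ for the length of a string and $\|\cdot\|$ for total variation distance. A *kernel* $\sigma(\cdot|x)$ assigns to each input $x$ a probability distribution on a fixed finite set. A measure $\rho$ on binary sequences is given by its kernel of next-bit probabilities, and $\rho(x)$ is the probability of the prefix $x$. Sets $Z\subseteq\mathbb N$ are identified with their indicator functions.

## 2 Oracles and Closed Classes

An *oracle* is a function $f:\mathbb N\to[0,1]$. A call to $f$ at $q$ returns a fresh independent bit that equals 1 with probability $f(q)$. A *machine* is a Turing machine that can toss fair coins and make such calls. Let $\lambda^f_T(y|x)$ be the probability that machine $T$ with oracle $f$ halts on input $x$ with output $y$. The join $f\oplus g$ interleaves two oracles.

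**Definition 1 (Closed classes).** A kernel $\sigma$ is *samplable from* $f$ if $\sigma=\lambda_T^f$ for some $T$. In particular, $T$ halts almost surely on every input. Regarding oracles as binary kernels, let $\langle f\rangle$ be the set of oracles samplable from $f$.

A nonempty set $\mathcal C$ of oracles is *closed* if $\langle f\oplus g\rangle\subseteq\mathcal C$ for all $f,g\in\mathcal C$. For a kernel $\sigma$ we write $\sigma\in\mathcal C$ if it is samplable from a member of $\mathcal C$.

Every $\langle f\rangle$ is closed. Oracles are only a common format for strategies: $f$ corresponds to the strategy that plays 1 with probability $f(t)$ at time $t$.

**Definition 2 (Reflective oracles [FTC15, LTF16]).** An oracle $O$ on triples $(T,x,p)$, with $p\in\mathbb Q\cap[0,1]$, is *reflective* if

$$\lambda^O_T(1|x)>p\ \Rightarrow\ O(T,x,p)=1,\qquad \lambda^O_T(0|x)>1-p\ \Rightarrow\ O(T,x,p)=0 .$$

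Its *noisy copy* $\tilde O:=(1+O)/3$ flips each answer of $O$ with probability $\frac13$.

Reflective oracles exist [FTC15].

We also need a second way of computing from an oracle. Call $g$ *estimable from* $f$, written $g\in[f]$, if a deterministic algorithm computes $g(q)$ to any requested precision when it is supplied on demand with rational approximations to values of $f$. The algorithm must work for every valid supply. This is the reducibility of Miller's continuous degrees [Mil04], and it is clearly transitive. For a set $Z$, the class $[Z]$ consists of the oracles computable relative to $Z$ in the usual sense.

The probability $\lambda_T^f(y|x)$ is a sum over halting runs of products of factors $\frac12$, $f(q)$ and $1-f(q)$. Hence it can be approximated from below. If $T$ halts almost surely, the lower bounds for the different outputs add up to 1 in the limit, which gives error bounds. Therefore

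$$\langle f\rangle\subseteq[f].\tag{1}$$

In particular $[f]$ is closed.

## 3 Rational Learning

A *game* consists of finite action sets $\mathcal A$ for the learner and $\mathcal B$ for the opponent, a rational payoff $u:\mathcal A\times\mathcal B\to[0,1]$ for the learner, and a rational discount factor $\gamma\in[0,1)$. The opponent's payoff will play no role. We extend $u$ bilinearly to mixed actions. An action $a$ is *weakly dominant* if $u(a,b)\ge u(a',b)$ for all $a'$ and $b$.

The players move simultaneously and observe the history $h\in(\mathcal A\times\mathcal B)^*$. Their strategies are kernels $\pi(a|h)$ and $\nu(b|h)$. These induce a law $\mathbf P^{\pi,\nu}$ of the play, whose first $t$ periods we denote by $h_t$. The values are

$$V^\pi_\nu(h):=(1-\gamma)\,\mathbf E^{\pi,\nu}\Big[\sum_{k\ge0}\gamma^k u(a_{|h|+k+1},b_{|h|+k+1})\Big],\qquad V^*_\nu(h):=\sup_\pi V^\pi_\nu(h),$$

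where play starts at $h$. Let $Q^*_\nu(h,a)$ be the optimal value when the first action is $a$.

A prior $w$ with $w_\nu>0$ for all opponents $\nu\in\mathcal C$ defines the Bayes mixture

$$\xi(b|h):=\frac{\sum_\nu w_\nu\,\nu(h)\,\nu(b|h)}{\sum_\nu w_\nu\,\nu(h)}.\tag{2}$$

Here $\nu(h)$ is the product of the probabilities that $\nu$ gives to the opponent's actions in $h$. The denominator is positive, since every closed class contains the uniform strategy.

**Definition 3 (Grain of truth).** A closed class $\mathcal C$ *has a grain of truth* in a game if there are such a prior and a strategy $\pi\in\mathcal C$ with $V^\pi_\xi(h)=V^*_\xi(h)$ whenever $\mathbf P^{\pi,\xi}(h)>0$. It is a *solution* if it has a grain of truth in every game.

A solution serves both players, since all payoff matrices are covered. The prior may depend on the game and may be arbitrarily incomputable.

We use the following form of Solomonoff's convergence theorem [Hut06, Sec. 7]. If two measures on sequences over a finite alphabet satisfy $\rho(x)\ge w\,\mu(x)$ for all $x$, with $w>0$, then

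$$\sum_{t\ge1}\mathbf E_\mu\sum_{y}\Big(\sqrt{\rho(y|x_{<t})}-\sqrt{\mu(y|x_{<t})}\Big)^2\le\ln w^{-1}.\tag{3}$$

The mixture (2) satisfies $\mathbf P^{\pi,\xi}\ge w_\nu\mathbf P^{\pi,\nu}$ for every $\pi$. So (3) gives $\|\xi(\cdot|h_t)-\nu(\cdot|h_t)\|\to0$ almost surely under $\mathbf P^{\pi,\nu}$. This property is called weak merging [KL94]. It suggests a much weaker version of Definition 3.

**Definition 4 (Rational learners).** A strategy $\pi$ is a *rational learner for* $\mathcal C$ if there is a kernel $\xi$, its belief, such that for every opponent $\nu\in\mathcal C$, almost surely under $\mathbf P^{\pi,\nu}$,

$$\|\xi(\cdot|h_t)-\nu(\cdot|h_t)\|\to0\qquad\text{and}\qquad V^*_\xi(h_t)-V^\pi_\xi(h_t)\to0.\tag{4}$$

The belief need not be a mixture over $\mathcal C$ or belong to $\mathcal C$, and $\mathcal C$ is not assumed countable.

## 4 Classes with a Grain of Truth

**Theorem 5 (Classification of solutions).** *A closed class $\mathcal C$ is a solution if and only if $\mathcal C=\langle O\rangle$ for a reflective oracle $O$. Moreover, there is a fixed $3\times4$ game such that every closed class with a grain of truth in that game has this form.*

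**Theorem 6 (Classes that learn themselves).** *Fix any game in which the learner has no weakly dominant action. For a closed class $\mathcal C$ the following are equivalent.*

*i) $\mathcal C$ contains a rational learner for $\mathcal C$.*

*ii) $\mathcal C$ contains a universal predictor: a measure $\rho$ such that for every measure $\mu\in\mathcal C$ we have $\rho(1|x_{<t})-\mu(1|x_{<t})\to0$ with $\mu$-probability 1.*

*iii) $\mathcal C$ contains a universal measure: a measure $\rho$ such that for every measure $\mu\in\mathcal C$ there is $w>0$ with $\rho(x)\ge w\,\mu(x)$ for all $x$.*

*iv) $\langle\tilde O\rangle\subseteq\mathcal C\subseteq\langle O\rangle$ for some reflective oracle $O$.*

*Furthermore, there is an $\varepsilon_0>0$, depending only on the game, with the following property. For (i)⇒(iv) it suffices that, for each $\nu\in\mathcal C$, both sequences in (4) have upper limit below $\varepsilon_0$ with positive probability.*

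The two ends of (iv) are close. By Lemma 8 below, every strategy in $\langle O\rangle$ has an approximation in $\langle\tilde O\rangle$ that changes the law of the entire play by an arbitrarily small amount in total variation. They are nevertheless different classes, as we show in Section 7.

**Table 7 (Self-learning in closed classes).** Each entry states whether the class contains the object for itself. The middle column refers to games without a weakly dominant action.

| Class | Universal measure or predictor | Rational learner | Bayes-optimal strategies for all games |
|---|---|---|---|
| $[Z]$ for a set $Z$ (computable, limit computable, …) | no | no | no |
| Directed unions of these (e.g. arithmetical) | no | no | no |
| $\langle\tilde O\rangle$ | yes | yes | no |
| $\langle O\rangle$ | yes | yes | yes |

**Earlier results.** The "if" part of Theorem 5 is due to [LTF16, WHLT25]. We include a short proof for our definitions. The new parts are the implications from learning to reflection.

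The first entry of the table is the diagonal argument of [Hut06, Sec. 6]. Given $\rho\in[Z]$, use $Z$ to estimate each forecast within $\frac16$, and append a bit of conditional probability at most $\frac23$. The resulting sequence is computable from $Z$, and $\rho$ does not dominate it. This also covers directed unions. The rest of the first two rows then follows from Theorem 6.

Nachbar [Nac97, Nac05] proved impossibility for classes that contain suitable pure versions of their mixed strategies. He needs either a small discount factor or a gap between the minmax and pure maxmin payoffs. His hypotheses and ours are not comparable. We make no purification assumption, and determine the classes that are then possible.

**The condition on the game is sharp.** Let $a^*$ be weakly dominant, let $b^*$ minimize $u(a^*,\cdot)$, and let $\mathcal C$ be any countable closed class. Let the belief equal (2) while the learner has played only $a^*$, and predict $b^*$ forever after a deviation.

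A deviation gains nothing immediately and earns at most $u(a^*,b^*)$ per period afterwards. Playing $a^*$ always earns at least that much. Hence the constant strategy $a^*$ is a rational learner for $\mathcal C$, even when $\mathcal C$ is the class of computable strategies.

**Idea of the proofs.** The diagonal argument fails for a general oracle, because the chosen bit depends on which approximations were supplied. A randomized search for a weakness of the learner is still possible. But averaging over the outcomes of that search may produce exactly the probabilities that the learner predicts.

We therefore let the opponent *announce* the weakness it has found before exploiting it. A successful learner must then have a history at which the search can find nothing. From that history it answers all questions of a suitable kind, including questions about itself. The recursion theorem turns these answers into a reflective oracle. The step that fixes a history is a probabilistic version of the locking sequence argument of Blum and Blum [BB75].

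## 5 Arbiters

A *box* is a subset of $[0,1]^{\mathbb N}$ defined by finitely many strict rational bounds on coordinates. Let $U_0,U_1,\dots$ be a standard numbering of the *effectively open* sets, the unions of computably enumerable lists of boxes.

An *enumerable functional* is a map $l:[0,1]^{\mathbb N}\to[0,\infty]$ given by a computably enumerable list of boxes with positive rational labels. The value $l(f)$ is the supremum of the labels of the boxes containing $f$, or 0 if there are none. The sets $\{l>p\}$ are effectively open. The maps $f\mapsto f(q)$ and $f\mapsto1-f(q)$ are enumerable, and so are finite products and effective sums of enumerable functionals. In particular $f\mapsto\lambda^f_T(y|x)$ is enumerable.

We have $g\in[f]$ if and only if there are uniformly enumerable $l_q,m_q$ with

$$l_q(f)=g(q),\qquad m_q(f)=1-g(q).\tag{5}$$

Indeed, (5) gives bounds on $g(q)$ from both sides. Conversely, each halting run of an estimating algorithm gives a box, on which the approximations it received are valid, and lower bounds for $g(q)$ and $1-g(q)$.

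A family of statements is *verifiable from* $f$ if for each statement one can compute an index $i$ such that the statement holds exactly when $f\in U_i$. By (5), strict inequalities between quantities estimable from $f$ are verifiable. So are finite conjunctions and effective disjunctions of verifiable statements.

**Lemma 8 (Testing).** *There is a machine that, given a rational $\delta>0$ and the oracle $f$, prints a list of indices with two properties. Almost surely it prints every $i$ with $f\in U_i$. With probability at least $1-\delta$ it prints no other index.*

*Consequently, if the probabilities of a kernel $\sigma$ are estimable from $f$, and $\delta(x)>0$ is rational and computable, then some $\sigma'\in\langle f\rangle$ satisfies $\|\sigma'(\cdot|x)-\sigma(\cdot|x)\|\le\delta(x)$ for all $x$.*

**Proof.** At stage $k\ge1$, sample $f(0),\dots,f(k)$ so often that all empirical means are accurate within $2^{-k}$, except with probability $\delta2^{-k}$. Print $i\le k$ if some box found in $k$ steps of the enumeration of $U_i$ constrains only these coordinates and contains the product of the closed confidence intervals.

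An accurate stage prints only correct indices. By Borel–Cantelli, almost surely all but finitely many stages are accurate. Since boxes are open, every correct index is then printed.

For the second claim, run this tester with error $\delta(x)/2$ until it reports that some rational distribution is at distance less than $\delta(x)/2$ from $\sigma(\cdot|x)$. Draw from that distribution. ∎

For a box $R$, let $\phi_R(f)$ be the least slack of $f$ in the inequalities defining $R$, truncated to $[0,1]$. Put $\phi_i:=\sum_{t\ge1}2^{-t}\phi_{R_t}$, where $R_t$ is the box listed for $U_i$ at step $t$, and the term is 0 if none is listed. The functions $\phi_i$ are uniformly computable, and $U_i=\{\phi_i>0\}$.

**Definition 9 (Questions and arbiters).** A *question* is a pair $e=(i_0,i_1)$. It has *answer* $c\in\{0,1\}$ at $f$ if $\phi_{i_c}(f)>\phi_{i_{1-c}}(f)$. In case of equality it has no answer.

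An oracle $s$ is an *arbiter for* $f$ if $s(e)=c$ whenever $e$ has answer $c$ at $f$. It is a *weak arbiter* if $|s(e)-c|\le\frac13$ in these cases.

A question has at most one answer, and "$e$ has answer $c$" is verifiable from $f$. Conversely, two verifiable statements $S_1,S_0$ that are not both true give a question whose answer is $c$ whenever $S_c$ holds. We call it "$S_1$ versus $S_0$".

Oracles from which an arbiter for themselves is estimable are close relatives of Miller's diagonally non-diagonalizable sequences [Mil04] and of Levin's neutral measures [Lev76, DM13]. The next lemma adapts the binary search used with reflective oracles in [FST15, LTF16].

**Lemma 10 (Binary search).** *There is a machine $S$ that takes indices of enumerable functionals $l,m$ and almost surely outputs a bit, whatever its oracle and input. If its oracle $s$ is an arbiter for $f$ and $l(f)+m(f)\le1$, then the probability of output 1 lies in $[l(f),\,1-m(f)]$.*

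*If $s$ is an arbiter for $f$, every kernel whose probabilities are estimable from $f$ is samplable from $s$. In particular $[f]\subseteq\langle s\rangle$.*

**Proof.** Start with the interval $[0,1]$. At step $k$, let $p$ be its midpoint and call $s$ on the question given by the sets $\{l>p\}$ for answer 1 and $\{m>1-p\}$ for answer 0. Keep the upper half if the reply $y_k$ is 1, and the lower half otherwise. Also toss a fair coin $z_k$. At the first $k$ with $z_k\ne y_k$, output $y_k$. This halts almost surely.

For the analysis, continue both sequences forever and put $Y=0.y_1y_2\ldots$ and $\zeta=0.z_1z_2\ldots$ in binary. Then $\zeta$ is uniform and independent of $Y$. The output is almost surely $\mathbf 1[\zeta<Y]$, so its mean is $\mathbf E Y$.

Under the hypotheses, a reply 0 implies $p\ge l(f)$, and a reply 1 implies $p\le1-m(f)$. So the upper endpoint never falls below $l(f)$, and the lower endpoint never exceeds $1-m(f)$. Hence $Y\in[l(f),1-m(f)]$.

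For a kernel, apply this to each of its cumulative probabilities, with the functionals from (5) and one common $\zeta$. In each search $Y$ equals that cumulative probability. Output the first symbol whose search returns 1. ∎

**Lemma 11 (From arbiters to reflective oracles).** *Let $s\in[g]$ be an arbiter for $g$. Then there is a total computable $\psi$ such that $O:=s\circ\psi$ is reflective and $\langle O\rangle=\langle s\rangle=[g]$.*

**Proof.** By Lemma 10 and (1), $[g]\subseteq\langle s\rangle\subseteq[s]\subseteq[g]$. Let $l_e,m_e$ be functionals as in (5), with $l_e(g)=s(e)$ and $m_e(g)=1-s(e)$. Let $\psi_k$ be the $k$-th partial computable function.

For a machine $T$, an input $x$ and a bit $c$, define a functional $\Lambda_{k,T,x,c}$ as a sum over all finite runs of $T$ on $x$ that halt with output $c$. Each run contributes the product of the following factors:

- $\frac12$ for each coin toss;
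- $l_{\psi_k(q)}$ for each call at $q$ answered by 1;
- $m_{\psi_k(q)}$ for each call at $q$ answered by 0.

A factor is 0 if $\psi_k(q)$ is undefined. These functionals are uniformly enumerable. If $\psi_k$ is total, then

$$\Lambda_{k,T,x,c}(g)=\lambda_T^{s\circ\psi_k}(c|x).\tag{6}$$

Fix a machine $T_\infty$ that never halts, and put $\theta_k(T_\infty,x):=\frac12$. For every other $T$, let $\theta_k(T,x)$ be the probability that $S$ with oracle $s$ outputs 1 on $(\Lambda_{k,T,x,1},\Lambda_{k,T,x,0})$. Since $S$ halts almost surely on all inputs, the map $(k,T,x)\mapsto\theta_k(T,x)$ lies in $\langle s\rangle=[g]$.

We can therefore compute the question

$$d(k,T,x,p):=\text{“}\theta_k(T,x)>p\ \text{ versus }\ \theta_k(T,x)<p\text{”}.$$

We make one exception and set $d(k,T_\infty,x,\frac12):=x$. The function $d$ is total and computable. By Kleene's recursion theorem there is a $k$ with $\psi_k=d(k,\cdot)$. Put $\psi:=\psi_k$, $\theta:=\theta_k$ and $O:=s\circ\psi$.

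Since $s$ is an arbiter for $g$, we have $O(T,x,p)=1$ for $p<\theta(T,x)$, and $O(T,x,p)=0$ for $p>\theta(T,x)$. By (6) and Lemma 10,

$$\lambda^O_T(1|x)\le\theta(T,x)\le1-\lambda^O_T(0|x).$$

This also holds for $T_\infty$. Hence $O$ is reflective. Finally, $O=s\circ\psi$ and $s(x)=O(T_\infty,x,\frac12)$ give $\langle O\rangle=\langle s\rangle$. ∎

The proof gives a single threshold $\theta(T,x)$ for all $p$. Requiring such thresholds in Definition 2 would therefore not change the resulting classes.

**Lemma 12 (Reflective classes; cf. [LTF16, WHLT25]).** *Let $O$ be reflective. Then $\langle O\rangle$ contains an arbiter for $O$, and $\langle O\rangle=[O]$. In every game there are a prior that is positive on all opponents in $\langle O\rangle$, with mixture $\xi\in\langle O\rangle$, and a strategy $\pi^*\in\langle O\rangle$ with $V^{\pi^*}_\xi=V^*_\xi$ at every history.*

**Proof.** Let $T$, on input $e$, run the tester with $\delta=\frac14$ and output $c$ as soon as "$e$ has answer $c$" is reported. If $e$ has answer $c$ at $O$, then $\lambda^O_T(c|e)\ge\frac34$. So $s(e):=O(T,e,\frac12)$ is an arbiter for $O$. Lemma 10 and (1) give $\langle O\rangle=[O]$.

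For the $n$-th machine $T_n$, a history $h$ and $b\in\mathcal B$, consider the probability that $S$ with oracle $s$ outputs 1 on

$$l=\lambda_{T_n}(b|h),\qquad m=\sum_{b'\ne b}\lambda_{T_n}(b'|h).$$

Let $\nu_n(\cdot|h)$ be the Euclidean projection onto the simplex of the vector of these probabilities. The $\nu_n$ are uniformly estimable from $O$, so they lie in $\langle O\rangle$ by Lemma 10. If $T_n$ samples an opponent, then $\nu_n$ is that opponent. The weights $2^{-n}$, $n\ge1$, thus define the required prior, and its mixture $\xi$ is estimable from $O$.

Backward induction on a truncated horizon shows that $Q^*_\xi$ is estimable from $O$. Let $\pi^*$ scan the actions, replacing its current candidate $a$ by $a'$ when $s$ replies 1 to "$Q^*_\xi(h,a')>Q^*_\xi(h,a)$ versus $Q^*_\xi(h,a')<Q^*_\xi(h,a)$". It always ends with a maximizer, so it is optimal at every history. ∎

## 6 Proof of Theorems 5 and 6

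Both proofs use the following opponent. It examines the learner on questions that the learner would get wrong.

**Lemma 13 (Examiner).** *Let $\mathcal C$ be closed, let $\circ\ne\bullet$ be actions in $\mathcal B$, and let $\beta_0,\beta_1,\beta_*$ be rational distributions on $\mathcal B$. For every history $h$, let $X_h\subseteq\mathbb N\times\{0,1\}$ be nonempty and contain at most one pair $(e,c)$ for each $e$. Suppose the statements "$(e,c)\in X_h$" are verifiable from a fixed member of $\mathcal C$.*

*Then there is an opponent $\nu\in\mathcal C$ that plays in rounds $j=1,2,\dots$ as follows.*

*i) In round $j$, begun at history $h$, it announces a random $e\in\mathbb N$ by playing $\circ^e\bullet$. It then makes one test move, and then plays $\beta_*$ for $j$ periods.*

*ii) The law of $e$ depends only on $h$. The distribution of the test move depends only on $h$ and $e$.*

*iii) Given $h$, with probability at least $1-2^{1-j}$ the number $e$ is good. This means that $(e,c)\in X_h$ for some $c$, and that the distribution of the test move is within $2^{-j}$ of $\beta_c$.*

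**Proof.** Define a distribution $D_{h,j}$ on pairs $(e,c)$ by the following procedure. With probability $4^{-j}$, draw $(e,c)$ with probabilities $2^{-e-2}$. Otherwise run the tester with $\delta=4^{-j}$, and return the first pair reported to lie in $X_h$. Since $X_h\neq\emptyset$, this halts almost surely. The distribution has full support, and $D_{h,j}(X_h)\ge1-2\cdot4^{-j}$.

Every history can be parsed into rounds from the opponent's actions, if we treat any action other than $\circ$ as the end of an announcement. Suppose the current round is the $j$-th and began at $h$.

- After $k$ symbols $\circ$ of the announcement, draw from $D_{h,j}$ conditioned on $e\ge k$. Play $\bullet$ if $e=k$, and $\circ$ otherwise.
- Once $e$ has been announced, draw $c$ from $D_{h,j}(\cdot|e)$ and play $\beta_c$.
- In the next $j$ periods play $\beta_*$.

Both conditionings can be carried out by rejection sampling, because $D_{h,j}$ has full support. Hence $\nu\in\mathcal C$. The announced $e$ has the marginal law of $D_{h,j}$ whatever the learner does. This proves (i) and (ii).

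If $D_{h,j}(X_h|e)\ge1-2^{-j}$, then $e$ is good. By Markov's inequality this fails with probability at most $2\cdot4^{-j}/2^{-j}=2^{1-j}$. ∎

**Proof of Theorem 5.** Every $\langle O\rangle$ is a solution by Lemma 12.

For the converse, take $\mathcal A=\{0,1,\bot\}$, $\mathcal B=\{0,1,\circ,\bullet\}$ and $\gamma=\frac14$. Let $u=1$ on the pairs $(0,0)$, $(1,1)$, $(\bot,\circ)$, $(\bot,\bullet)$, and $u=0$ elsewhere. Suppose $\mathcal C$ has a grain of truth in this game, with mixture $\xi$ and with strategy $\pi$ samplable from $g\in\mathcal C$.

The payoffs of the three actions always sum to 1. So if $u(a,\xi(\cdot|h))\ge0.9$, then $Q^*_\xi(h,a)\ge0.675$, while $Q^*_\xi(h,a')\le0.075+0.25$ for $a'\ne a$. At histories with $\mathbf P^{\pi,\xi}(h)>0$, optimality therefore gives

$$u(a,\xi(\cdot|h))\ge0.9\quad\Rightarrow\quad\pi(a|h)=1.\tag{7}$$

Write $h[e]:=h\,(\bot,\circ)^e(\bot,\bullet)$ and $s_h(e):=\pi(1|h[e])$. Each $s_h$ lies in $\langle g\rangle$. We claim that *for every $f\in\mathcal C$, some $s_h$ is an arbiter for $f$*.

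Suppose not. Then all the sets

$$X_h:=\{(e,c):\ e\text{ has answer }c\text{ at }f,\ \text{ and }\ \pi(c|h[e])<1\}$$

are nonempty. Membership is verifiable from $f\oplus g$. Let $\nu\in\mathcal C$ be the examiner for these sets, with $\beta_c$ the point mass at $c$ and $\beta_*$ uniform.

Since $w_\nu>0$, almost surely under $\mathbf P^{\pi,\nu}$ all histories $h_t$ have positive $\mathbf P^{\pi,\xi}$-probability, and $\|\xi(\cdot|h_t)-\nu(\cdot|h_t)\|\to0$. By Borel–Cantelli, almost surely all but finitely many announcements are good.

Consider a sufficiently late round on such a play. Say it begins at $h$ and announces $e$, with $(e,c)\in X_h$. During the announcement $\nu$ is concentrated on $\{\circ,\bullet\}$, so (7) forces the learner to play $\bot$. The test thus takes place at $h[e]$. There $\nu$ gives $c$ probability at least $1-2^{-j}$, so (7) forces $\pi(c|h[e])=1$. This contradicts $(e,c)\in X_h$ and proves the claim.

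By the claim and Lemma 10, every $f\in\mathcal C$ lies in $\langle g\rangle$. So $\mathcal C=\langle g\rangle$. Taking $f=g$ gives an arbiter $s\in\langle g\rangle\subseteq[g]$ for $g$. Lemma 11 yields a reflective $O$ with

$$\langle O\rangle=\langle s\rangle\subseteq\langle g\rangle\subseteq[g]=\langle O\rangle .$$

Hence $\mathcal C=\langle O\rangle$. ∎

**Proof of Theorem 6.**

**(i)⇒(iv).** We prove the stronger form with $\varepsilon_0$. A patient learner might answer a test wrongly in order to influence later play. We remove this motive by holding it to its minmax payoff after each test.

*Step 1: Two distinguishable test moves.* Choose a rational $\beta_0$ against which distinct rows of the payoff matrix have distinct expected payoffs. This only requires avoiding finitely many proper affine subsets of the simplex.

Let $\mathcal A_0$ be the set of best replies to $\beta_0$. They all have the same row. Put $\mathcal A_1:=\mathcal A\setminus\mathcal A_0$. Since that row is not weakly dominant, it is suboptimal against some pure action $\beta_1$. Define the regret of a mixed action $\alpha$ by $\operatorname{reg}(\alpha,\beta):=\max_au(a,\beta)-u(\alpha,\beta)$. Then there is a $\kappa>0$ with

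$$\operatorname{reg}(\alpha,\beta_c)\ge\kappa\,(1-\alpha(\mathcal A_c))\qquad\text{for all }\alpha\text{ and }c\in\{0,1\}.\tag{8}$$

Let $v:=\min_\beta\max_au(a,\beta)$, attained at a rational $\beta_*$. Choose any two distinct actions as $\circ$ and $\bullet$. Put $\varepsilon_0:=\kappa(1-\gamma)^2/12$.

*Step 2: Candidate arbiters.* Let the learner $\pi$ be samplable from $g\in\mathcal C$, and let $\xi$ be its belief. Start at $h$, let the opponent play $\circ^e\bullet$, and let the learner follow $\pi$. Define $r_h(e)$ as the probability that the learner's next action lies in $\mathcal A_1$. By simulation, $(h,e)\mapsto r_h(e)$ is in $\langle g\rangle$.

We claim that *for every $f\in\mathcal C$, some $r_h$ is a weak arbiter for $f$*. Suppose not. Then all the sets

$$X_h:=\{(e,c):\ e\text{ has answer }c\text{ at }f,\ \text{ and }\ |r_h(e)-c|>\tfrac13\}$$

are nonempty, and membership is verifiable from $f\oplus g$. Let $\nu\in\mathcal C$ be their examiner. In Steps 3 and 4 all probabilities refer to $\mathbf P^{\pi,\nu}$. Let $h^j$ be the history just before the $j$-th test move, and put

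$$R_j:=\operatorname{reg}\big(\pi(\cdot|h^j),\nu(\cdot|h^j)\big).$$

*Step 3: The learner fails infinitely many tests.* Condition on the history $h$ at the start of round $j$ and on a good announcement $e$, with $(e,c)\in X_h$. By Lemma 13(ii), the learner's actions during the announcement have the law used to define $r_h(e)$. So $\pi(\mathcal A_c|h^j)$ has conditional mean less than $\frac23$. By Markov's inequality, it is at most $\frac34$ with conditional probability at least $\frac19$.

In that case (8) and goodness give $R_j\ge\kappa/4-2^{1-j}$. Given the earlier rounds, this event thus has probability at least $(1-2^{1-j})/9$. Lévy's conditional Borel–Cantelli lemma yields

$$\limsup_jR_j\ge\kappa/4\qquad\text{almost surely.}\tag{9}$$

*Step 4: A rational learner cannot fail so often.* Put $d_t:=\|\xi(\cdot|h_t)-\nu(\cdot|h_t)\|$ and $\bar d_t:=\sup_{k\ge t}d_k$. Let the random variable $\varepsilon$ be the larger of the upper limits of the two sequences in (4).

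Couple the continuations from $h_t$ under $(\pi,\xi)$ and $(\pi,\nu)$ period by period. They separate within $k+1$ periods with probability at most $(k+1)\mathbf E[\bar d_t|h_t]$. Summing with weights $(1-\gamma)\gamma^k$ gives

$$|V^\pi_\xi(h_t)-V^\pi_\nu(h_t)|\le\frac{\mathbf E[\bar d_t|h_t]}{1-\gamma}.\tag{10}$$

For fixed $n$ and $t\ge n$ we have $\mathbf E[\bar d_t|h_t]\le\mathbf E[\bar d_n|h_t]$, and the right side tends to $\bar d_n$ by martingale convergence (cf. [BD62]). Hence $\limsup_t\mathbf E[\bar d_t|h_t]\le\varepsilon$ almost surely.

By the minimax theorem the learner can secure $v$ in every period against every belief. On the other hand, it earns at most $v$ in expectation in each of the $j$ periods in which $\nu$ plays $\beta_*$. Therefore

$$V^*_\xi(h^j)\ge(1-\gamma)\max_au(a,\xi(\cdot|h^j))+\gamma v,$$

$$V^\pi_\nu(h^j)\le(1-\gamma)\,u(\pi(\cdot|h^j),\nu(\cdot|h^j))+\gamma v+\gamma^{j+1}.$$

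Subtracting, we get

$$(1-\gamma)R_j\le[V^*_\xi-V^\pi_\xi](h^j)+[V^\pi_\xi-V^\pi_\nu](h^j)+d_{|h^j|}+\gamma^{j+1}.$$

With (10) this gives $\limsup_jR_j\le3\varepsilon/(1-\gamma)^2$. By (9), $\varepsilon\ge\varepsilon_0$ almost surely. This contradicts the hypothesis and proves the claim of Step 2.

*Step 5: The reflective oracle.* Let $F(p):=\min\{\frac23,\max\{\frac13,p\}\}$. If $r\in\langle g\rangle$ is a weak arbiter for $f$, then $s:=3(F\circ r)-1$ is an arbiter for $f$ and lies in $[g]$. Lemma 10 gives $f\in\langle s\rangle\subseteq[g]$. Thus $\mathcal C\subseteq[g]$.

Now take $f=g$, with the corresponding $r$ and $s$. Lemma 11 gives a reflective $O=s\circ\psi$ with $\langle O\rangle=[g]\supseteq\mathcal C$. Its noisy copy is $\tilde O=F\circ r\circ\psi$. It remains to show that $F\circ r\in\langle r\rangle$.

This is an instance of the Bernoulli factory of Keane and O'Brien [KO94], and we give an effective construction. Put $F_0:=F$. Given $F_j$, compute a degree $N_j$ for which its Bernstein polynomial $P_j$ is uniformly within $2^{-j}/6$ of $F_j$. Put $F_{j+1}:=2F_j-P_j$.

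Each $F_j$ is continuous and piecewise polynomial with rational data, so $N_j$ can be found. Each is within $\frac13$ of $F$, so it takes values in $[0,1]$. Unrolling the recursion gives $F=\sum_{j\ge0}2^{-j-1}P_j$.

To sample $F(r(e))$, draw $j$ with probability $2^{-j-1}$ and call $r$ at $e$ exactly $N_j$ times. If $i$ calls return 1, output 1 with probability $F_j(i/N_j)$. Hence $\tilde O\in\langle r\rangle\subseteq\mathcal C$.

**(iv)⇒(i).** Take $\xi$ and $\pi^*$ from Lemma 12. Since $[O]=[\tilde O]$, Lemma 8 gives a $\pi\in\langle\tilde O\rangle\subseteq\mathcal C$ with $\|\pi(\cdot|h)-\pi^*(\cdot|h)\|\le2^{-|h|}$. By coupling, $V^*_\xi(h)-V^\pi_\xi(h)\le2^{1-|h|}$. The first limit in (4) follows from (3), because $\mathcal C\subseteq\langle O\rangle$.

**(iv)⇒(iii).** Lemma 12 with $|\mathcal A|=1$ and $\mathcal B=\{0,1\}$ gives a measure $\xi\in\langle O\rangle$ that dominates all measures in $\langle O\rangle$. Let $\xi'\in\langle\tilde O\rangle$ approximate it within $\delta=\delta(x):=2^{-|x|-2}$, as in Lemma 8. Put

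$$\rho(b|x):=(1-2\delta)\,\xi'(b|x)+\delta\ \ge\ (1-2\delta)\,\xi(b|x).$$

Then $\rho\in\mathcal C$. It dominates $\xi$ with constant $\prod_{n\ge1}(1-2^{-n})>0$.

**(iii)⇒(ii).** This is (3).

**(ii)⇒(iv).** Statement (iv) does not mention the game. So it suffices to find a rational learner in the game with $\mathcal A=\mathcal B=\{0,1\}$, $u(a,b)=\mathbf 1[a=b]$ and $\gamma=0$.

Let $\rho\in\mathcal C$ be a universal predictor, and put $\xi(1|h_t):=\rho(1|b_1a_1\ldots b_ta_t)$. Let $\pi\in\mathcal C$ play the majority of $2t+1$ samples from $\xi(\cdot|h_t)$. For every opponent $\nu\in\mathcal C$, the law of $b_1a_1b_2a_2\ldots$ is a measure in $\mathcal C$. This gives the first limit in (4). With $z:=|2\xi(1|h_t)-1|$, Hoeffding's inequality gives the second:

$$V^*_\xi(h_t)-V^\pi_\xi(h_t)\le z\,e^{-(2t+1)z^2/2}\le(2t+1)^{-1/2}.\qquad∎$$

## 7 Computability of Solutions

Leike, Taylor and Fallenstein [LTF16] showed that a solution can be limit computable. Theorem 5 lets us determine exactly how much computing power any solution needs.

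A set has *PA degree* if it computes a member of every nonempty effectively closed subset of $\{0,1\}^\infty$. We use two classical facts.

- There is a nonempty effectively closed set all of whose members have PA degree, namely the set of completions of Peano arithmetic [Sco62].
- Every nonempty effectively closed set has a *low* member, i.e. one whose own halting problem is computable from the ordinary halting set $H$ [JS72].

**Theorem 14 (The family of solutions).**

*i) Every solution contains a set of PA degree, and hence a pure strategy of PA degree.*

*ii) For a set $Z$, the class $[Z]$ includes a solution if and only if $Z$ has PA degree. In particular, $Z$ can be low.*

*iii) Every solution properly includes another solution.*

Once Theorem 5 is available, the proof uses known techniques. Part (i) adapts Miller's argument that a continuous degree which is not a Turing degree bounds a PA degree [Mil04]. A similar case distinction appears in [GMN21]. The "if" part of (ii) is a routine compactness argument.

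**Proof. (i)** By Theorem 5 and Lemma 12, the solution is $\langle O\rangle=[O]$ and contains an arbiter for $O$. Embed the completions of Peano arithmetic in the Cantor set by $Y\mapsto\sum_{i\ge1}2Y_i3^{-i}$. Write the image as $K=\bigcap_tK_t$, where $(K_t)$ is a computable decreasing sequence of nonempty finite unions of closed rational intervals.

If $n$ enters $H$ at step $t$, let $l_n$ and $m_n$ be the constant functionals $\min K_t$ and $1-\min K_t$. If $n\notin H$, let both be 0. They are uniformly enumerable. Lemma 10 gives a $y\in\langle O\rangle$ with $y(n)=\min K_t$ whenever $n$ enters $H$ at step $t$.

If $y(n)\in K$ for some $n$, its ternary digits can be computed from approximations. They give a set of PA degree in $[O]$.

Otherwise, $n\notin H$ holds if and only if there is a $t$ such that $y(n)\notin K_t$ and $n$ has not entered $H$ by step $t$. This is verifiable from $O$. Hence $H\in[O]$, and $H$ has PA degree.

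**(ii)** "Only if" follows from (i). For "if", note that an oracle $O$ fails to be reflective exactly when, for some $(T,x,p)$, one of the following holds:

- $\lambda^O_T(1|x)>p$ and $O(T,x,p)<1$;
- $\lambda^O_T(0|x)>1-p$ and $O(T,x,p)>0$.

This is an effectively open condition. Interleaved binary expansions define a computable surjection $\{0,1\}^\infty\to[0,1]^{\mathbb N}$. The preimage of the reflective oracles is therefore effectively closed and nonempty. A set $Z$ of PA degree computes a member of it. This gives a reflective $O\in[Z]$, and $\langle O\rangle\subseteq[Z]$.

**(iii)** Let $\langle O\rangle$ be a solution. By (i) it contains a set $Z$ of PA degree. By (ii) there is a solution $\langle O'\rangle\subseteq[Z]\subseteq\langle O\rangle$. The last inclusion is proper, because $\langle O\rangle$ contains its own universal measure and $[Z]$ does not. ∎

We can now complete Table 7. Every finite sequence of replies from $\tilde O$ has positive probability. A set samplable from $\tilde O$ is therefore computable: search for any halting run and return its output. By Theorem 14(i), $\langle\tilde O\rangle$ is not a solution. It does satisfy Theorem 6(iv), so the two inclusions there cannot be replaced by the equality of Theorem 5.

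## 8 Conclusions

Among classes closed under subroutine calls, the solutions of the grain of truth problem are exactly the reflective classes. One finite repeated game already forces this. The necessity part therefore also applies to every broader formulation that includes repeated games, such as those with more players or unknown environments. Relaxing optimality and prediction, or allowing incomputable beliefs, adds only classes that agree with a reflective class up to noise. No solution is minimal, and none is computable, but the halting problem is not needed to compute one.

Two questions remain. Our examiner may test the learner very rarely, so the proof does not cover learners that are allowed to err on a set of times of density zero. We do not know whether such learners also force reflection. The examiner also searches without a time limit, so classes that are closed only under efficient computation need a separate analysis.
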